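# Shortest Entropic Trust-Region Paths between Well-Conditioned Gauss–Markov Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic variational smoothers move a Gauss–Markov density toward a target in steps of Kullback–Leibler divergence at most $\varepsilon$. We determine the least possible number of such steps, for $\varepsilon\le1$ and every pair of endpoints whose covariance spectra lie in $[1/\kappa,\kappa]$. The answer is exact up to factors that depend on $\kappa$, but not on the horizon or the state dimension. If $\mu_k$ is the initial error of the mean at time $k$, the means enter through the length of a union of intervals centered at $k$ with radii $\log^2(1+|\mu_k|)$. The lower bound holds for every update rule and every model. The matching path uses knowledge of the target and never increases the divergence to it. For equal covariances and unit errors over a horizon $T$, Gaussian chains of order $r\le T$ need $\Theta((\sqrt{T/r}+\log T)/\sqrt\varepsilon)$ steps. Letting each transition also depend on the initial state removes the term $\sqrt{T/r}$.

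## 1 Introduction

Gauss–Markov densities are a standard variational family for smoothing in state-space models, because their marginals and divergences can be computed in one sweep over time (Barfoot et al., 2020). Abdulsamad et al. (2026) build recursive smoothers on this family by maximizing a local model of the evidence lower bound (ELBO) inside a Kullback–Leibler (KL) ball around the current iterate. Each iteration has linear cost in the horizon. Their analysis does not bound the number of iterations.

There is reason to expect that this number can be reduced. The exact entropic update follows the geometric path between the initialization and the posterior (Blessing et al., 2025), and the length of that path grows linearly with the distance between the means. Among unrestricted Gaussians, logarithmic length suffices: one inflates the variance in the direction of travel, moves, and deflates it again (Gelman and Meng, 1998; Syed et al., 2021). In smoothing, however, the direction of travel extends over the whole trajectory, and inflating along it generally destroys the Markov property. It is therefore unclear how much of the saving is available to a recursive smoother.

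We answer this question for every pair of well-conditioned endpoints. All constants below depend only on the conditioning.

- *Lower bound for all update rules*: Every Gauss–Markov trust-region path with a well-conditioned initialization needs $\Omega(\sqrt{(W+S)/\varepsilon})$ steps. Here $W$ is an explicit covering length of the mean errors and $S$ is a log-determinant divergence between the covariances. The intermediate iterates may be arbitrarily ill-conditioned or unstable.
- *Matching construction*: For $\varepsilon\le1$ and a known, well-conditioned target, $O(1+\sqrt{(W+S)/\varepsilon})$ steps suffice. In linear-Gaussian models, none of these steps decreases the ELBO.
- *Efficiency of the entropic smoothers*: In the same range and in linear-Gaussian models, the smoothers of Abdulsamad et al. are optimal in order when the initial errors are uniformly bounded. For large errors they can take exponentially more steps than necessary.
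- *Cost of the Markov structure*: For errors of constant size, we find the exact trade-off between the Markov order and the number of steps. We also show that conditioning on the initial state is as effective as allowing a dense covariance.

Section 2 states the problem, and Section 3 analyzes the geometric path. Section 4 contains the main bounds. Section 5 considers larger families and larger radii. Section 6 discusses earlier work, and Section 7 gives examples. All proofs are in the appendix.

## 2 Problem Statement

Let $x=(x_0,\dots,x_T)$ with $x_k\in\mathbb R^{d_k}$ and $T\ge0$. Write $\mathcal Q_r$ for the nondegenerate Gaussian densities whose precision blocks $(j,k)$ vanish for $|j-k|>r$. The Gauss–Markov family $\mathcal Q_1$ consists of the densities

$$
q(x)=\mathcal N(x_0\mid m_0,\Sigma_0)\prod_{k=1}^T\mathcal N\big(x_k\mid m_k+F_k(x_{k-1}-m_{k-1}),\Sigma_k\big).
$$

The reverse factorization gives the same family. We fix an initialization $q^{[0]}=\mathcal N(m^{[0]},C^{[0]})$ and a target $q^\star=\mathcal N(m^\star,C^\star)$, both in $\mathcal Q_1$, and put $\mu=m^{[0]}-m^\star$. The target may be the posterior of a linear-Gaussian model or a variational approximation in a nonlinear one. We write $|\cdot|$ for the Euclidean norm and $|z|_A^2=z^\top Az$.

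**Definition 1 (Trust-region path).** A path in a family $\mathcal Q$ with radii $\varepsilon_1,\dots,\varepsilon_N$ is a sequence $q^{[0]},\dots,q^{[N]}\in\mathcal Q$ with

$$
\mathbb D_{\mathrm{KL}}\big[q^{[i]}\,\|\,q^{[i-1]}\big]\le\varepsilon_i,\qquad 1\le i\le N.
$$

We denote by $N_{\mathcal Q}(\varepsilon)$ the least $N\ge1$ for which a path with all radii equal to $\varepsilon$ ends at $q^\star$.

The forward and reverse smoothers of Abdulsamad et al. (2026) generate such paths in $\mathcal Q_1$, whether they use statistical linear regression or Fourier–Hermite expansions.

**Assumption 1 (Well-conditioned endpoints).** For some $\kappa\ge2$, the eigenvalues of $C^{[0]}$ and $C^\star$ lie in $[1/\kappa,\kappa]$.

The prior and the posterior of a stable, time-invariant linear-Gaussian model with nondegenerate noise satisfy this assumption uniformly in $T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

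**Definition 2 (Covering length and covariance mismatch).** With $u_k=\log(1+|\mu_k|)$, let

$$
W=\operatorname{Leb}\Big(\bigcup_{k=0}^T\,[k-u_k^2,\;k+u_k^2]\Big),\qquad
S=\log\det\frac{C^{[0]}+C^\star}{2}-\frac12\log\det\big(C^{[0]}C^\star\big).
$$

The intervals are subsets of the real line and are not truncated to $[0,T]$.

Small errors give disjoint intervals and contribute about $2|\mu_k|^2$ each. Large errors give long intervals, whose overlaps are counted only once.

## 3 The Entropic Proximal Path

We first record the baseline. In a linear-Gaussian model with posterior $q^\star$, the local expansions are exact. The update of Abdulsamad et al. (2026, Proposition 1 and Section 4.4) is then

$$
q^{[i+1]}\propto\big[q^{[i]}\big]^\beta\,[q^\star]^{1-\beta},\tag{1}
$$

where $\beta\in[0,1)$ is the smallest damping that satisfies the KL constraint.

**Proposition 1 (Steps on the geometric path).** Under Assumption 1, for every $\varepsilon>0$, the number of updates (1) needed to reach $q^\star$, counted as at least one, is

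$$
N_{\mathrm{prox}}(\varepsilon)\asymp1+\sqrt{(|\mu|^2+S)/\varepsilon}.
$$

*Proof.* See Appendix A.

We will construct other paths by discretizing curves. The *Fisher length* of a Lipschitz curve $\mathcal N(m_t,\Lambda_t^{-1})$ is

$$
\int\Big(|\dot m_t|_{\Lambda_t}^2+\tfrac12\operatorname{tr}\big[(\Lambda_t^{-1}\dot\Lambda_t)^2\big]\Big)^{1/2}\,\mathrm dt .
$$

**Lemma 1 (Discretization).** For $0<\varepsilon\le1$, a Gaussian curve of Fisher length $L$ can be traversed in at most $1+L\sqrt{5/\varepsilon}$ steps of radius $\varepsilon$.

*Proof.* See Appendix B.

## 4 Optimal Gauss–Markov Paths

### 4.1 Lower Bound

The lower bound needs no restriction on the radii or on the conditioning of the target.

**Proposition 2 (Covering lower bound).** Suppose that the eigenvalues of $C^{[0]}$ lie in $[1/\kappa,\kappa]$. Every path in $\mathcal Q_1$ from $q^{[0]}$ to $q^\star$ with radii $\varepsilon_1,\dots,\varepsilon_N$ satisfies

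$$
\sum_{i=1}^N\sqrt{\varepsilon_i}\;\gtrsim\;\sqrt{W+S}.
$$

*Proof.* See Appendix C.

The difficulty is that a path can create unstable transitions, which amplify a change at one time into a large displacement much later. The cost of moving $m_k$ need not be paid at time $k$. The proof therefore assigns a cost to every time window. If all windows that end at $k$ and have length $r\ge u_k^2$ cost much less than $\sqrt r$, the chain forgets its distant past at every iteration, and $m_k$ cannot move far enough. Each large error thus lies at the end of an expensive window. Squared costs are superadditive over disjoint windows, and a covering argument yields $W$.

**Remark 1.** Approximate termination changes little. If $\mathbb D_{\mathrm{KL}}[q^{[N]}\|q^\star]\le\eta\le1$, the relative eigenvalues of the two covariances lie in a fixed compact subset of $(0,\infty)$. The reverse divergence is then $O(\eta)$, so one more step of radius $O(\eta)$ reaches $q^\star$.

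### 4.2 Matching Descending Paths

Call a curve or path *descending* if the divergence $\mathbb D_{\mathrm{KL}}[\,\cdot\,\|\,\text{target}]$ is nonincreasing along it. When the target is the exact posterior, this means that the ELBO is nondecreasing.

Our curves move along segments of precision matrices. For $A\succ0$ and $M\succeq0$, let $\Lambda_s=sA+(1-s)M$, and let $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $A^{-1}M$. The squared Fisher speed of $s\mapsto\mathcal N(0,\Lambda_s^{-1})$ is

$$
J(s)=\frac12\sum_j\frac{(1-\lambda_j)^2}{(s+(1-s)\lambda_j)^2}.\tag{2}
$$

For small $s$, it is cheap to move the mean along the kernel of $M$.

**Lemma 2 (Transport along a null direction).** Suppose that $J(s)\le K(s^{-2}+ns^{-3/2})$ on $(0,1]$, where $K,n\ge1$. Let $Mw=0$ and $z^\top Aw\ge0$. There is a curve from $\mathcal N(z+w,A^{-1})$ to $\mathcal N(z,A^{-1})$ that uses only the precisions $\Lambda_s$ and is descending for the target $\mathcal N(0,A^{-1})$. Its length is at most $C_K(\sqrt n+\log(1+|w|_A))$, where $C_K$ depends only on $K$.

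*Proof.* See Appendix D.

Every displacement of a scalar chain is a sum of two vectors to which Lemma 2 applies with a tridiagonal $M$.

**Lemma 3 (Scalar chains).** Let $A$ be a symmetric tridiagonal $n\times n$ matrix with eigenvalues in $[1/\kappa,\kappa]$, and let $t\in\mathbb R^n$. There is a descending curve with tridiagonal precisions from $\mathcal N(t,A^{-1})$ to the target $\mathcal N(0,A^{-1})$ of length $\lesssim\sqrt n+\log(1+|t|)$.

*Proof.* See Appendix E.

For vector states, we decouple one coordinate at each time near a large error. We then apply Lemma 3 to all the resulting scalar chains simultaneously.

**Proposition 3 (Descending curve of optimal order).** Under Assumption 1, there is a descending curve in $\mathcal Q_1$ from $q^{[0]}$ to $q^\star$ of Fisher length $\lesssim\sqrt{W+S}$.

*Proof.* See Appendix F.

### 4.3 Optimal Number of Steps

Together, these bounds give the main result.

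**Corollary 1 (Optimal step count).** Under Assumption 1, for $0<\varepsilon\le1$,

$$
N_{\mathcal Q_1}(\varepsilon)\asymp1+\sqrt{(W+S)/\varepsilon},
$$

and a descending path attains this order. The intrinsic Fisher–Rao distance between $q^{[0]}$ and $q^\star$ in $\mathcal Q_1$ is $\asymp\sqrt{W+S}$.

The step count follows from Propositions 2 and 3 and Lemma 1. For the lower bound on the distance, discretize any curve in $\mathcal Q_1$ by Lemma 1, apply Proposition 2, and let $\varepsilon\to0$.

## 5 Larger Families and Larger Radii

### 5.1 Higher-Order Markov Families

The constants in Corollary 1 do not depend on the state dimension. We can therefore group consecutive states and treat every Markov order at once.

**Corollary 2 (Order versus steps).** Under Assumption 1, suppose that $C^{[0]}=C^\star$ and $|\mu_k|=a\ge1$ for all $k$. For $1\le r\le T$ and $0<\varepsilon\le1$,

$$
N_{\mathcal Q_r}(\varepsilon)\asymp\frac{\sqrt{T/r}+\log(1+aT)}{\sqrt\varepsilon}.
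$$

*Proof.* See Appendix G.

For fixed $a$ and $\varepsilon$, a banded family reaches $O(\log T)$ steps only when its order is $\Omega(T/\log^2T)$.

### 5.2 Anchored Markov Families

A different enlargement is much more effective. Let $\mathcal Q_{\mathrm{anc}}$ consist of the nondegenerate Gaussians of the form $q(x_0)\prod_kq(x_k\mid x_{k-1},x_0)$. Their precisions are block tridiagonal apart from the block row and column of $x_0$. The pairs $(x_k,x_0)$ form a Markov chain, so marginals still take linear time in $T$ for fixed state dimension.

**Proposition 4 (One anchor suffices).** Let $\mathcal Q$ be any family of nondegenerate Gaussians that contains $\mathcal Q_{\mathrm{anc}}$. Under Assumption 1, for $0<\varepsilon\le1$,

$$
N_{\mathcal Q}(\varepsilon)\asymp1+\frac{\log(1+|\mu|)+\sqrt S}{\sqrt\varepsilon},
$$

and a descending path in $\mathcal Q_{\mathrm{anc}}$ attains this order.

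*Proof.* See Appendix H.

### 5.3 Large Fixed Radii

One can also avoid the lower bound by letting $\varepsilon$ grow with $T$. In a nonlinear model, doing so with a fixed radius can cost accuracy. Consider a cubic sensor with independent states $x_0,\dots,x_T\sim\mathcal N(0,1)$, likelihoods $\mathcal N(y_k\mid x_k^3,1)$, and data $y_1=\dots=y_T=0$. Initialize with independent centered states, of precision one at time zero and $\lambda^{[0]}$ at all other times.

**Proposition 5 (Accuracy at a fixed radius).** In this model, run the forward or reverse Fourier–Hermite smoother of Abdulsamad et al. (2026) with exact expectations and the damping rule of their Section 4.4. There is an absolute constant $c>0$ such that, for every $T\ge1$, every $\varepsilon>0$, and all but countably many $\lambda^{[0]}>0$, the ELBO $\mathcal L$ satisfies

$$
\sup_{q\in\mathcal Q_1}\mathcal L(q)-\mathcal L(q^{[i]})\ge c\min(\varepsilon,T)\quad\text{for infinitely many } i.
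$$

*Proof.* See Appendix I.

In this example, staying within a fixed ELBO tolerance on long horizons requires a radius that is bounded independently of $T$. A decreasing schedule of radii is not excluded, although it remains subject to Proposition 2.

### 5.4 Properties and Limitations

The lower bound applies even to a method that knows the target. The matching construction uses that knowledge, and its purpose is to show that the bound cannot be raised. It is not a solver for nonlinear models, and a linear-Gaussian model can of course be solved in one unconstrained pass.

The two-sided results are stated for $\varepsilon\le1$. They extend to any bounded range of radii, with constants that depend on the range. We have not optimized the dependence on $\kappa$. Random-walk priors do not satisfy Assumption 1 uniformly in $T$.

## 6 Connection to Existing Results

### 6.1 Tempering and Entropic Trust Regions

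Chopin et al. (2024) identify tempering with entropic mirror descent and relate its step count to the Fisher information along the geometric path. They recover the square-root dependence on dimension for product targets. Blessing et al. (2025) show that KL trust regions select approximately equidistant points on this path. Proposition 1 is a routine nonasymptotic Gaussian version of these observations. They concern one prescribed path, whereas Proposition 2 covers all Gauss–Markov paths.

Oscillation of undamped Gaussian updates is well known (Raitoharju et al., 2018; Abdulsamad et al., 2026). Proposition 5 quantifies how much of it survives a fixed trust region.

### 6.2 Optimized Gaussian Paths

The idea of inflating the variance to shorten a path is due to earlier work (Gelman and Meng, 1998; Grosse et al., 2013). Syed et al. (2021) use it to obtain an exponential improvement over the geometric path between two univariate normals. The logarithmic rate for unrestricted Gaussians is therefore known. Our contribution is to determine how much of this improvement survives the Markov constraint. To our knowledge, neither the covering formula nor the trade-off in Corollary 2 has appeared before. The sparsity pattern of $\mathcal Q_{\mathrm{anc}}$ is familiar from variational approximations with global parameters (Tan and Nott, 2018).

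### 6.3 Geometric and Oracle Lower Bounds

Nesterov and Todd (2002) use Riemannian distance to bound the length of short-step interior-point sequences, and we adopt their viewpoint. Sharon and Kuhnle (2026) compare idealized natural-gradient paths with Fisher–Rao geodesics. They find a worst-case length ratio of $\Theta(\sqrt{\log d})$ for scale products and centered Gaussians with $d$ parameters, where the distance is known in closed form. Here the distance itself has to be determined, and the ambient Gaussian distance can underestimate it exponentially. Park et al. (2026) bound a different resource in Gaussian variational inference, namely the number of pointwise evaluations of the target.

Our proofs also use the metric of Sra (2016), the Vitali covering argument, and a discrete form of the classical partition argument for the eigenvalues of a string.

## 7 Worked Examples

Throughout this section, Assumption 1 holds and $\varepsilon\le1$. Statements about the update (1) refer to linear-Gaussian models.

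**Bounded errors.** Truncating the radii in Definition 2 at $1/2$ shows that $W\gtrsim\sum_k\min(1,|\mu_k|^2)$. If all $|\mu_k|\le a$, it follows that

$$
N_{\mathrm{prox}}(\varepsilon)\lesssim(1+a)\,N_{\mathcal Q_1}(\varepsilon).
$$

If a fixed fraction of the errors exceeds a fixed positive size, every method needs $\Omega(\sqrt{T/\varepsilon})$ steps, even when its initial covariance is exact. With a fixed radius and one sweep per step, the total work is $\Omega(T^{3/2})$.

**Constant offset.** Let $C^{[0]}=C^\star$, $T\ge1$, and $|\mu_k|=a\ge1$ for all $k$. The step counts have the following orders.

| Path | $\sqrt\varepsilon\times$ number of steps |
|---|---|
| Entropic proximal update (1) | $a\sqrt T$ |
| Best Gauss–Markov path | $\sqrt T+\log a$ |
| Best Gaussian path of Markov order $r\le T$ | $\sqrt{T/r}+\log(1+aT)$ |
| Best anchored or dense Gaussian path | $\log(1+aT)$ |

At $a=1$, the Markov constraint causes an exponential loss and the update (1) is optimal in order. At $a=e^{\sqrt T}$, the Markov constraint costs only a constant factor and the update (1) is exponentially suboptimal.

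**Isolated errors.** Let both covariances be the identity. Suppose that $u_k=\sqrt n$ at $n$ times spaced $h$ apart, and that $\mu_k=0$ elsewhere. Then

$$
W=2n+(n-1)\min(h,2n).
$$

The optimal count has order $\sqrt{n/\varepsilon}$ for $h=1$ and $n/\sqrt\varepsilon$ for $h=2n$. Every $f$-divergence between the endpoints is the same in the two cases, so no such divergence determines the count.

## 8 Discussion

For well-conditioned endpoints and bounded radii, the best possible change to the entropic update within the Gauss–Markov family replaces $|\mu|^2$ by the covering length $W$. The covariance term $S$ cannot be improved in order in any Gaussian family. The remaining cost of moving the mean comes from the chain structure, and one anchor state reduces it to the dense Gaussian rate while keeping linear cost per iterate.

Two questions remain. The first is the sharp dependence on the mixing time, which matters for finely discretized diffusions. The second is whether, in nonlinear log-concave models, the optimal count can be attained from local expansions at the iterates alone.

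## A Proof of Proposition 1

Translate so that $m^\star=0$. The iterates lie on the curve $q_t\propto[q^{[0]}]^{1-t}[q^\star]^t$, whose precision $\Lambda_t$ interpolates linearly between $\Lambda_0=(C^{[0]})^{-1}$ and $\Lambda_1=(C^\star)^{-1}$. Its mean satisfies

$$
m_t=(1-t)\Lambda_t^{-1}\Lambda_0\mu,\qquad \dot m_t=-\Lambda_t^{-1}\Lambda_1\Lambda_t^{-1}\Lambda_0\mu .
$$

Hence $|\dot m_t|_{\Lambda_t}\asymp|\mu|$. The eigenvalues $\lambda_j$ of $\Lambda_1^{-1}\Lambda_0$ lie in $[\kappa^{-2},\kappa^2]$, so (2) with $A=\Lambda_1$ and $M=\Lambda_0$ gives

$$
J(t)\asymp\sum_j(1-\lambda_j)^2\asymp\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}=S.\tag{3}
$$

The Fisher information $\mathcal I(t)$ of the one-parameter exponential family $q_t$ is therefore $\asymp|\mu|^2+S$. It is also the second derivative of the log-normalizer, so for $t<t'$,

$$
\mathbb D_{\mathrm{KL}}[q_{t'}\|q_t]=\int_t^{t'}(s-t)\,\mathcal I(s)\,\mathrm ds\asymp(t'-t)^2(|\mu|^2+S).
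$$

Every step before the last has divergence exactly $\varepsilon$, and the last has divergence at most $\varepsilon$. The increments of $t$ sum to one, which gives the claim. ∎

## B Proof of Lemma 1

Consider an arc of length $h\le1$ with covariances $C_t$. Then $\int\|C_t^{-1/2}\dot C_tC_t^{-1/2}\|_F\,\mathrm dt\le\sqrt2h$. The distance from $C$ to $C'$ in this metric is $\|\log(C^{-1/2}C'C^{-1/2})\|_F$ (Bhatia, 2007, Theorem 6.1.6).

Any two covariances on the arc are thus within a factor $e^{\sqrt2h}$ of each other. The logarithms $\xi_j$ of the eigenvalues of the final covariance relative to the initial one satisfy $\sum_j\xi_j^2\le2h^2$. The squared displacement of the mean, measured in the initial precision, is at most $e^{\sqrt2h}h^2$. The divergence of the final density from the initial one is therefore at most

$$
\tfrac12e^{\sqrt2h}h^2+\tfrac12\sum_j(e^{\xi_j}-1-\xi_j)\le e^{\sqrt2h}h^2\le5h^2 .
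$$

Cut the curve into arcs of length at most $\sqrt{\varepsilon/5}$. ∎

## C Proof of Proposition 2

Put $L=\sum_i\sqrt{\varepsilon_i}$.

**The covariance term.** Sra (2016) proves that the square root of

$$
S(C,C')=\log\det\tfrac{C+C'}2-\tfrac12\log\det(CC')
$$

is a metric on positive definite matrices. Let $\lambda$ range over the eigenvalues of $(C^{[i-1]})^{-1}C^{[i]}$. Then

$$
S(C^{[i-1]},C^{[i]})=\sum_\lambda\Big(\log\frac{1+\lambda}2-\frac12\log\lambda\Big)\le\frac12\sum_\lambda(\lambda-1-\log\lambda)\le\varepsilon_i .
$$

Hence $S\le L^2$. It remains to prove $W\lesssim L^2$.

**Normalization.** Let $P_k^{[i]}$ be the covariance of $x_k$ under $q^{[i]}$. Replace $x_k$ by $(P_k^{[0]})^{-1/2}x_k$. This preserves $\mathcal Q_1$ and all divergences.

Each original $|\mu_k|$ is at most $\sqrt\kappa$ times the new one, so each original radius $u_k^2$ is at most $\kappa$ times the new one. Dilating intervals about their centers by $\kappa$ multiplies the measure of their union by at most $\kappa$, because each dilated interval lies in the dilation of its connected component. It therefore suffices to bound $W$ in the new coordinates.

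Now $P_k^{[0]}=I$ and $C^{[0]}\succeq\gamma I$, with $\gamma=\kappa^{-2}$. Taking Schur complements and using $F_k^{[0]}F_k^{[0]\top}+\Sigma_k^{[0]}=I$ gives

$$
\Sigma_k^{[0]}\succeq\gamma I,\qquad\|F_k^{[0]}\|\le\rho:=\sqrt{1-\gamma}.
$$

Extend every iterate to negative times by independent standard normal states, so that $F_k^{[i]}=0$ for $k\le0$.

**Window costs.** For $E\subset\mathbb Z$, define

$$
e_k^{[i]}=\mathbb E_{q^{[i]}}\,\mathbb D_{\mathrm{KL}}\big[q^{[i]}(x_k\mid x_{k-1})\,\|\,q^{[i-1]}(x_k\mid x_{k-1})\big],\qquad
\ell(E)=\sum_{i=1}^N\Big(\sum_{k\in E}e_k^{[i]}\Big)^{1/2}.
$$

Intervals inside $\ell$ denote sets of integers. The function $\ell$ is monotone and subadditive, and the chain rule gives $\ell(\mathbb Z)\le L$. For disjoint sets $E_j$, Minkowski's inequality gives

$$
\sum_j\ell(E_j)^2\le\ell\Big(\bigcup_jE_j\Big)^2.\tag{4}
$$

For $a<b$, let $\Phi_{b,a}=F_b\cdots F_{a+1}$, and let $\Gamma_{b,a}$ be the conditional covariance of $x_b$ given $x_a$. Put $\Phi_{a,a}=I$ and $\Delta_k^{[i]}=m_k^{[i]}-m_k^{[i-1]}$. Apply the chain rule to $x_{a+1:b}$ given $x_a$, and then marginalize to $x_b$. Omitting the subscripts $b,a$, we obtain

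$$
\begin{aligned}
2\sum_{a<k\le b}e_k^{[i]}\ge{}&\sum_\lambda(\lambda-1-\log\lambda)+\big\|(\Gamma^{[i-1]})^{-1/2}(\Phi^{[i]}-\Phi^{[i-1]})(P_a^{[i]})^{1/2}\big\|_F^2\\
&+\big|(\Gamma^{[i-1]})^{-1/2}\big(\Delta_b^{[i]}-\Phi^{[i-1]}\Delta_a^{[i]}\big)\big|^2,
\end{aligned}\tag{5}
$$

where $\lambda$ ranges over the eigenvalues of $(\Gamma^{[i-1]})^{-1}\Gamma^{[i]}$.

For $\lambda\ge1$ we have $\lambda-1-\log\lambda\ge\frac12\log^2\lambda$. Since $\Gamma^{[0]}\preceq I$, the first term of (5) yields

$$
\Gamma_{b,a}^{[i]}\preceq e^{2\ell((a,b])}I\quad\text{for all } i.\tag{6}
$$

The third term then yields

$$
\sum_{i=1}^N\big|\Delta_b^{[i]}-\Phi_{b,a}^{[i-1]}\Delta_a^{[i]}\big|\le\sqrt2\,\ell((a,b])\,e^{\ell((a,b])}.\tag{7}
$$

**Good times.** Let $\delta=\sqrt\gamma(1-\rho)/8$. Call $k$ *good* if $\ell(\{k\})\le\delta$, and *bad* otherwise.

For $\lambda\le1$ we have $\lambda-1-\log\lambda\ge\frac12(1-\lambda)^2$. Thus (5) gives $\Sigma_k^{[i]}\succeq\big(1-2(e_k^{[i]})^{1/2}\big)\Sigma_k^{[i-1]}$. For good $k$ and all $i$, it follows that

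$$
P_k^{[i]}\succeq\Sigma_k^{[i]}\succeq(1-2\delta)\gamma I\succeq\tfrac\gamma2I .
$$

If $k-1$ and $k$ are both good, the second term of (5), together with (6), gives

$$
\|F_k^{[i]}\|\le\rho+\frac{2\delta e^\delta}{\sqrt\gamma}\le\frac{1+\rho}2=:e^{-\nu}.\tag{8}
$$

If $a$ is good and $b>a$, then $\Gamma_{b,a-1}\succeq\Phi_{b,a}\Sigma_a\Phi_{b,a}^\top$ and (6) give

$$
\|\Phi_{b,a}^{[i]}\|\le\sqrt{2/\gamma}\;e^{\ell([a,b])}.\tag{9}
$$

**Cheap windows contract.** Let $0<c\le1/8$ be a constant that depends only on $\kappa$ and is small enough for the three requirements below. For an integer $s\ge1$, call $k$ *$s$-quiet* if

$$
\ell((k-r,k])^2\le cr\quad\text{for all integers } r\ge s .
$$

We claim that if $k$ is $s$-quiet and $r\ge s$ is even, there is a time $a$ with

$$
r/2\le k-a<r,\qquad\|\Phi_{k,a}^{[i]}\|\le e^{-\nu r/4}\quad\text{for all } i.\tag{10}
$$

By (4), the window $(k-r,k]$ contains $B\le cr/\delta^2$ bad times. If $c<\delta^2/2$, one of the $r/2$ candidates for $a$ is good. Fix it, and cut $(a,k]$ into pieces immediately after each good time.

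A piece without bad times is a single factor of $\Phi_{k,a}$, to which (8) applies. Every other piece consists of a maximal run $E$ of bad times, possibly followed by one good time, and is preceded by a good time. By (9), its product has norm at most $\sqrt{2/\gamma}\,e^{2\delta+\ell(E)}$.

There are at most $B$ pieces of the second kind, and they contain at most $2B$ factors in total. Each run has $\ell(E)>\delta$, so (4) gives $\sum_E\ell(E)\le\delta^{-1}\sum_E\ell(E)^2\le cr/\delta$. Therefore

$$
\log\|\Phi_{k,a}^{[i]}\|\le-\nu\Big(\frac r2-2B\Big)+B\Big(\frac12\log\frac2\gamma+2\delta\Big)+\frac{cr}\delta .
$$

Since $B\le cr/\delta^2$, this is at most $-\nu r/4$ for small $c$. This proves (10).

**Quiet means move little.** Let $k$ be $s$-quiet and put $r_j=2^js$. Set $a_0=k$, and for $j\ge1$ choose $a_j$ by (10) with $r=r_j$. These times are strictly decreasing. Since $\Delta_a^{[i]}=0$ for $a<0$, we have the finite telescoping sum

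$$
\Delta_k^{[i]}=\sum_{j\ge0}\Phi_{k,a_j}^{[i-1]}\Big(\Delta_{a_j}^{[i]}-\Phi_{a_j,a_{j+1}}^{[i-1]}\Delta_{a_{j+1}}^{[i]}\Big).
$$

The interval $(a_{j+1},a_j]$ lies in $(k-r_{j+1},k]$, whose cost $\ell_j$ satisfies $\ell_j\le\sqrt{2cr_j}\le\sqrt{r_j}/2$. Summing over $i$ and applying (7) and (10) gives

$$
|\mu_k|\le\sqrt2\Big(e^{\sqrt s/2}\ell_0+\sum_{j\ge1}e^{-\nu r_j/4+\sqrt{r_j}/2}\,\ell_j\Big).\tag{11}
$$

Using $\sqrt r\le e^{\sqrt r/2}$ and decreasing $c$ for the last time, we obtain

$$
|\mu_k|\le2\sqrt c\,\Big(e^{\sqrt s}+\sum_{r\ge1}e^{-\nu r/4+\sqrt r}\Big)\le\tfrac1{10}e^{\sqrt s}.\tag{12}
$$

**Covering.** Put $s_k=\max(1,\lceil u_k^2\rceil)$. Let $X$ be the set of $k\in\{0,\dots,T\}$ that are not $s_k$-quiet. For each $k\in X$, choose an integer $h_k\ge s_k$ with $\ell((k-h_k,k])^2>ch_k$.

Go through these windows in order of decreasing length, and select each one that is disjoint from those already selected. The window of any $k\in X$ meets a selected window, ending at some $j$, with $h_j\ge h_k$. Then $|k-j|<h_j$ and $u_k^2\le h_j$, so $[k-u_k^2,k+u_k^2]\subset[j-2h_j,j+2h_j]$. By (4),

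$$
\operatorname{Leb}\Big(\bigcup_{k\in X}[k-u_k^2,k+u_k^2]\Big)\le4\sum_{j\text{ selected}}h_j\le\frac{4L^2}c.\tag{13}
$$

For $k\notin X$, (12) gives $|\mu_k|\le e^{u_k+1}/10=e(1+|\mu_k|)/10$. Hence $|\mu_k|<1$ and $s_k=1$. With $p_j=\exp(-\nu2^j/4+2^{j/2}/2)$, inequality (11) and Cauchy–Schwarz give

$$
|\mu_k|^2\lesssim\sum_{j\ge0}p_j\,\ell((k-2^{j+1},k])^2 .
$$

Applying (4) to each residue class modulo $r$ shows that $\sum_k\ell((k-r,k])^2\le rL^2$. Consequently,

$$
\sum_{k\notin X}2u_k^2\le2\sum_{k\notin X}|\mu_k|^2\lesssim L^2\sum_{j\ge0}2^{j+1}p_j\lesssim L^2 .
$$

Together with (13), this proves $W\lesssim L^2$. ∎

## D Proof of Lemma 2

For any $A\succ0$ and $M\succeq0$, put $h_j=s+(1-s)\lambda_j$. Then

$$
g(s):=\mathbb D_{\mathrm{KL}}\big[\mathcal N(0,\Lambda_s^{-1})\,\|\,\mathcal N(0,A^{-1})\big]=\frac12\sum_j\big(h_j^{-1}-1+\log h_j\big),\qquad g'(s)=-(1-s)J(s).\tag{14}
$$

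We may assume that $R=|w|_A>0$. Consider the densities $\mathcal N(z+yw/R,\Lambda_s^{-1})$ for $0\le y\le R$. Since $Mw=0$, their squared line element is $s\,\mathrm dy^2+J(s)\,\mathrm ds^2$. Their divergence to the target is

$$
G=\tfrac12|z+yw/R|_A^2+g(s),\qquad\text{with}\quad\partial_yG\ge y .
$$

We must move from $(y,s)=(R,1)$ to $(0,1)$. Put $D=12K$. If $R^2\le Dn$, decrease $y$ at $s=1$, which is descending and has length $R\le\sqrt{Dn}$. Otherwise, set $s_0=Dn/R^2<1$ and use three stages.

First, decrease $s$ from $1$ to $s_0$ while setting

$$
y(s)=R-\frac2R\int_s^1J(\sigma)\,\mathrm d\sigma.\tag{15}
$$

We have $\int_{s_0}^1J\le K(s_0^{-1}+2ns_0^{-1/2})\le3KR^2/D=R^2/4$, so $y(s)\ge R/2$. Thus

$$
\frac{\mathrm dG}{\mathrm ds}\ge\frac{2y}RJ-(1-s)J\ge0,
$$

and $G$ does not increase as $s$ decreases. Second, decrease $y$ to zero at $s=s_0$. Third, increase $s$ to one. These two stages are descending by $\partial_yG\ge0$ and (14).

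The changes of $s$ contribute length at most

$$
2\int_{s_0}^1\sqrt J\,\mathrm ds\le2\sqrt K\big(\log(1/s_0)+4\sqrt n\big),
$$

and $\log(1/s_0)\le2\log R$. The second stage contributes at most $R\sqrt{s_0}=\sqrt{Dn}$. Since $\log(1/s_0)\le2s_0^{-1/2}$, the change of $y$ in the first stage contributes at most

$$
\frac2R\int_{s_0}^1\sqrt s\,J(s)\,\mathrm ds\le\frac{2K}R\Big(\frac2{\sqrt{s_0}}+n\log\frac1{s_0}\Big)\le\frac{4K(1+n)}{\sqrt{Dn}} .
$$

Adding these bounds proves the lemma. ∎

## E Proof of Lemma 3

Assume that $t\ne0$ and put $\tau=|t|/(3\kappa\sqrt n)$. Let $b_k=\tau$ if $|t_k|\ge2\tau$, and $b_k=3\tau$ otherwise. Then $|t_k\pm b_k|\ge\tau$ and $|b|\le|t|/\kappa$. The vectors $w^\pm=(t\pm b)/2$ satisfy

$$
w^++w^-=t,\qquad(w^+)^\top Aw^-=\tfrac14\big(|t|_A^2-|b|_A^2\big)\ge0,\qquad|w^\pm|\le|t|.
$$

We apply Lemma 2 first with $(z,w)=(w^+,w^-)$ and then with $(z,w)=(0,w^+)$. It remains to find a suitable tridiagonal $M$ in each case.

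The vector $v=2w/\tau$ has $|v_k|\ge1$ and $|v|\le6\kappa\sqrt n$. Define $M$ by

$$
x^\top Mx=\sum_{k=1}^{n-1}\Big(\frac{x_{k+1}}{v_{k+1}}-\frac{x_k}{v_k}\Big)^2 .
$$

It is tridiagonal, $Mw=0$, and $0\preceq M\preceq4I$.

Fix $1\le j<n$ and put $h=|v|^2/j$. Mark the index $1$. Moving to the right, mark an index as soon as the sum of $v_k^2$ after the preceding mark, including the current index, exceeds $h$. There are at most $j$ marks. Each maximal unmarked stretch has $\sum v_k^2\le h$, and hence at most $h$ indices.

Suppose that $x$ vanishes at the marks. For one stretch, let $\mathcal E$ be the sum of the terms of $x^\top Mx$ from the preceding mark to the end of the stretch. Cauchy–Schwarz gives $(x_k/v_k)^2\le h\mathcal E$ on the stretch, so the sum of $x_k^2$ over it is at most $h^2\mathcal E$. Thus $|x|^2\le h^2x^\top Mx$ on a subspace of codimension at most $j$. By the Courant–Fischer theorem, the eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ of $A^{-1}M$ satisfy

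$$
\frac{j^2}{\kappa(6\kappa)^4n^2}\le\lambda_j\le4\kappa .
$$

Since $s+(1-s)\theta\ge(s+\theta)/2$ for $s,\theta\in[0,1]$, we conclude that

$$
J(s)\lesssim\sum_{j\ge0}\Big(s+\frac{j^2}{n^2}\Big)^{-2}\le s^{-2}+\frac\pi4\,ns^{-3/2}.
$$

Lemma 2 therefore applies with $K$ depending only on $\kappa$. ∎

## F Proof of Proposition 3

Translate so that $m^\star=0$, and put $\Lambda=(C^\star)^{-1}$.

**The time intervals.** Let $V$ be the union of the intervals $[k-u_k^2,k+u_k^2]$ with $|\mu_k|>1$. Let $U=V\cap\{0,\dots,T\}$, and split $U$ into maximal runs $H$ of consecutive integers. We claim that

$$
|U|\le3W,\qquad\sum_H\max_{k\in H}u_k^2\le W,\qquad\sum_{k\notin U}|\mu_k|^2\le2W.\tag{16}
$$

A component of $V$ has length $l>1/2$ and contains at most $l+1\le3l$ integers, which gives the first bound. The maximum over a run is attained at a time with $|\mu_k|>1$, and maximizers from different runs lie in different components of $V$. This gives the second bound. If $|\mu_k|\le1$, then $|\mu_k|\log2\le u_k\le\log2$. The intervals of these times are disjoint because $\log^22<1/2$, which gives the third bound.

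**Step 1: correct the covariance.** With the mean fixed, move the precision linearly to $\Lambda$. This is descending by (14) and has length $\lesssim\sqrt S$ by (3).

**Step 2: remove the error outside $U$.** Write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction of $\mu$ to $U$. If $|\mu'|_\Lambda\le|\mu''|_\Lambda$, move the mean straight to zero and stop. Otherwise, put $\eta=|\mu''|_\Lambda/|\mu'|_\Lambda$ and move it straight to $(1-\eta)\mu'$. The divergence is convex along this segment, and its derivative at the end is

$$
-(1-\eta)\,\mu'^\top\Lambda(\mu''+\eta\mu')\le0 .
$$

The segment is therefore descending. In either case, its length is at most $2|\mu''|_\Lambda\lesssim\sqrt W$.

**Step 3: decouple the moving coordinates.** For $k\in U$, choose a unit vector $\omega_k\in\mathbb R^{d_k}$ whose span contains $\mu_k$. Let $\Pi$ be the block-diagonal projector with blocks $\omega_k\omega_k^\top$ on $U$ and zero elsewhere. Put

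$$
\Lambda'=\Pi\Lambda\Pi+(I-\Pi)\Lambda(I-\Pi).
$$

This matrix is block tridiagonal, its eigenvalues lie in $[1/\kappa,\kappa]$, and $\Lambda-\Lambda'$ has rank at most $2|U|$. With $A=\Lambda$ and $M=\Lambda'$, formula (2) gives $J(s)\le K'|U|$ on $[0,1]$, where $K'$ depends only on $\kappa$.

Let $R$ be the $\Lambda$-norm of the current mean. If $R^2\le4K'|U|$, move the mean straight to zero and stop. Otherwise, decrease $s$ from one to zero and scale the mean so that its $\Lambda$-norm follows (15). Again $y(s)\ge R/2$, so the calculation in Appendix D shows that the curve is descending. The mean travels at most $2K'|U|/R\le\sqrt{K'|U|}$ in the $\Lambda$-norm, and $\Lambda_s\preceq\kappa^2\Lambda$. In either case, the length is $\lesssim\sqrt{|U|}$.

**Step 4: move all runs simultaneously.** For each run, let $\xi_H=(\omega_k^\top x_k)_{k\in H}$. Under the current density, the vectors $\xi_H$ and $(I-\Pi)x$ are mutually independent, and the last has mean zero. The vector $\xi_H$ has the tridiagonal precision $A_H=(\omega_j^\top\Lambda_{jk}\omega_k)_{j,k\in H}$, with eigenvalues in $[1/\kappa,\kappa]$. Its mean $t_H$ has entries bounded in absolute value by $|\mu_k|$.

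Replace the laws of the $\xi_H$ by any Gaussians $q_H$ with tridiagonal precisions, keeping the independence and the law of $(I-\Pi)x$. The resulting joint density $q$ lies in $\mathcal Q_1$. In $\mathbb E_q[x^\top\Lambda x]$, the cross terms with $(I-\Pi)x$ vanish. There are no terms between different runs, because the runs are not adjacent. Hence

$$
\mathbb D_{\mathrm{KL}}[q\|q^\star]=\text{const}+\sum_H\mathbb D_{\mathrm{KL}}\big[q_H\,\|\,\mathcal N(0,A_H^{-1})\big].
$$

Follow the curves of Lemma 3 for all runs, each at constant speed over one unit of time. The joint curve is descending. Fisher information adds over independent factors, so its squared length is

$$
\lesssim\sum_H\big(|H|+\log^2(1+|t_H|)\big)\lesssim\sum_H\Big(|H|+\max_{k\in H}u_k^2\Big)\lesssim W .
$$

Here we used $1+|t_H|\le\sqrt{|H|}\,(1+\max_{k\in H}|\mu_k|)$ and (16).

**Step 5: restore the coupling.** The density is now $\mathcal N(0,\Lambda'^{-1})$. Move the precision linearly back to $\Lambda$. This is descending by (14) and has length $\lesssim\sqrt{|U|}$.

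By (16), the total length is $\lesssim\sqrt{W+S}$. ∎

## G Proof of Corollary 2

For $1\le b\le T$, group the states into consecutive blocks of length $b$, with a possibly shorter last block. Let $\mathcal B_b$ be the Gauss–Markov family of the grouped chain. It contains both endpoints, and Assumption 1 is unchanged.

There are $\lceil(T+1)/b\rceil\asymp T/b$ blocks. Their errors have norms between $a$ and $a\sqrt b$, and the first has norm $a\sqrt b$. The covering length is therefore $\asymp T/b+\log^2(1+a\sqrt b)$. Moreover,

$$
\log(1+a\sqrt b)\le\log(1+aT)\le2\log(1+a\sqrt b)+\log(T/b).
$$

Corollary 1 gives $N_{\mathcal B_b}(\varepsilon)\asymp(\sqrt{T/b}+\log(1+aT))/\sqrt\varepsilon$. The claim follows from $\mathcal B_{\lceil r/2\rceil}\subset\mathcal Q_r\subset\mathcal B_r$. ∎

## H Proof of Proposition 4

For the lower bound, regard the whole trajectory as a single state. Every Gaussian is then Gauss–Markov, and Proposition 2 applies with $W=2\log^2(1+|\mu|)$.

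For the upper bound, use the notation of Appendix F and perform its Step 1. If $|\mu|\le1$, move the mean straight to zero, with length $\lesssim\log(1+|\mu|)$.

Otherwise, let $\omega$ be a unit vector supported on $x_0$, and put $\tau=|\mu|/(3\kappa)$. Let $b=\tau\omega$ if $|\omega^\top\mu|\ge2\tau$, and $b=3\tau\omega$ otherwise. As in Appendix E, the vectors $w^\pm=(\mu\pm b)/2$ sum to $\mu$, have norm at most $|\mu|$, and satisfy $(w^+)^\top\Lambda w^-\ge0$. For either vector $w$, put

$$
v=\frac w{\omega^\top w},\qquad M=(I-v\omega^\top)^\top\Lambda\,(I-v\omega^\top).
$$

Then $|v|\le6\kappa$ and $Mw=0$. The difference $M-\Lambda$ has rank at most two and is supported on the block row and column of $x_0$. All precisions $s\Lambda+(1-s)M$ with $0<s\le1$ therefore define densities in $\mathcal Q_{\mathrm{anc}}$.

The quadratic forms of $M$ and $\Lambda$ agree on $\omega^\perp$. By Courant–Fischer, all eigenvalues of $\Lambda^{-1}M$ other than $\lambda_0=0$ are at least one. At most one of them exceeds one, and it is at most $\kappa^2(1+6\kappa)^2$. Thus $J(s)\lesssim s^{-2}$.

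Two applications of Lemma 2 with $n=1$ give a descending curve of length $\lesssim1+\log(1+|\mu|)\lesssim\log(1+|\mu|)$. Lemma 1 completes the proof. ∎

## I Proof of Proposition 5

The log-likelihood at each observed time is $-x^6/2$, up to a constant. Under $\mathcal N(0,1/\lambda)$, its expected first derivative is zero and its expected second derivative is $-45/\lambda^2$. The iterates therefore remain centered products, with precision one at time zero and a common precision $\lambda$ at the other times. The update is

$$
\lambda'=\beta\lambda+(1-\beta)\varphi(\lambda),\qquad\varphi(\lambda)=1+45/\lambda^2 .
$$

Its divergence is $\frac T2\psi(\lambda/\lambda')$, where $\psi(x)=x-1-\log x$. The constraint thus reads $c_-\lambda\le\lambda'\le c_+\lambda$, with $0<c_-<1<c_+$ depending only on $\varepsilon/T$. The new precision is $\varphi(\lambda)$ when this is feasible, and $c_-\lambda$ or $c_+\lambda$ otherwise. All three maps are injective, so every point has at most three preimages under the update.

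Up to a constant, the ELBO of the iterate is $-Tf(\lambda)$, where

$$
f(\lambda)=\frac1{2\lambda}+\frac{15}{2\lambda^3}+\frac12\log\lambda,\qquad f'(\lambda)=\frac{\lambda-\varphi(\lambda)}{2\lambda^2}.
$$

The function $f$ decreases to a unique minimizer $\lambda^\star\in(3,4)$ and then increases. Moreover, $f''(\lambda^\star)>0$ and $|\varphi'(\lambda^\star)|=2(\lambda^\star-1)/\lambda^\star>4/3$. There are consequently a neighborhood $O$ of $\lambda^\star$ and absolute constants $K,c_1>0$ such that $f-f(\lambda^\star)\ge c_1$ outside $O$, while on $O$,

$$
|\varphi(\lambda)-\lambda^\star|\ge\tfrac43|\lambda-\lambda^\star|,\qquad\tfrac12\psi\big(\lambda/\varphi(\lambda)\big)\le K\big(f(\lambda)-f(\lambda^\star)\big).
$$

We take $O$ to be bounded. The ELBO gap is at least $T(f(\lambda)-f(\lambda^\star))$. Suppose that it is less than $\min(c_1T,\varepsilon/K)$ at all sufficiently late iterations. Those iterates lie in $O$, and their undamped updates are feasible. Their distance from $\lambda^\star$ is then multiplied by at least $4/3$ at each step, which is possible only if some iterate equals $\lambda^\star$. By the bound on preimages, this happens for at most countably many initial values. The claim follows with $c=\min(c_1,1/K)$. ∎
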